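# Projection and contraction method for monotone operators that are Lipschitz relative to the duality mapping, with nearly optimal rate in $L_p$ spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study variational inequalities on a bounded closed convex subset $C$ of a reflexive Banach space. On an open convex set containing $C$, the operator is assumed to be monotone and to satisfy $\|Ax-Ay\|\le L\|\nabla f(x)-\nabla f(y)\|$, where $f$ is convex and $\nabla f$ is a homeomorphism onto an open set. The main example is the duality mapping $\nabla f=J_p$. We show that monotonicity transfers this bound, at logarithmic cost, from the norm to the Bregman geometry. If $f$ is of class $C^2$ with bounded Hessian on $C$, a projection and contraction method then has gap $O(N^{-1}\log^{3/2}N)$ after $N$ steps. In $L_p$, $2\le p<\infty$, the gap is $O(N^{-1}\log N)$, and a Halpern version converges strongly. For $p>2$, a lower bound for all deterministic methods shows that the exponent is optimal and that the Hilbert space bound cannot hold without a logarithmic factor. As a consequence of the method, a monotone map on $\mathbb R^n$ that is $L$-Lipschitz in some $\ell_r$ norm is $O(L\log n)$-Lipschitz in the Euclidean norm. This order is sharp for the maximum norm.

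2020 *Mathematics Subject Classification.* 47H05, 47J20, 65K15, 90C60.

*Key words and phrases.* Projection and contraction method, monotone variational inequality, duality mapping, Bregman distance, oracle complexity.

## 1. INTRODUCTION

Let $E$ be a real reflexive Banach space, let $C\subset E$ be nonempty, bounded, closed and convex, and let $A:C\to E^*$ be continuous and monotone. The variational inequality problem (VIP) asks for $x\in C$ with
$$\langle Ax,y-x\rangle\ge0\quad\text{for all }y\in C.\tag{1.1}$$
Its solution set $VI(C,A)$ is nonempty, closed and convex. By Minty's lemma, it consists of the points of $C$ at which the nonnegative function
$$\operatorname{Gap}(x)=\sup_{y\in C}\langle Ay,x-y\rangle$$
vanishes (see [10, Chapter III]).

For Lipschitz operators on a Hilbert space, two standard methods are the extragradient method of Korpelevich [11] and the projection and contraction method (PCM) of He [7]. The latter reads
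$$\begin{cases}w_n=P_C(x_n-\tau Ax_n),\\ d_n=x_n-w_n-\tau(Ax_n-Aw_n),\\ x_{n+1}=x_n-\rho_nd_n.\end{cases}\tag{1.2}$$
After averaging, both have gap $O(1/N)$ in $N$ steps [4, 14], and this order is optimal [16].

Nemirovski [14] obtained the same rate in normed spaces, given a strongly convex function that is bounded on $C$. The unit ball of an infinite-dimensional $L_p$ space with $p>2$ carries no such function. With a $p$-uniformly convex function in its place, the usual analysis gives only $O(N^{-2/p})$. See [8] for line search methods in Banach spaces and [1, 18] for recent work in $\ell_p$ geometry.

Maluleka, Ugwunnadi, Aphane, Abass and Khan [13] asked whether the PCM can be used in Banach spaces. They proposed a fixed-step version in $p$-uniformly convex spaces under the condition
$$\|Ax-Ay\|\le L\|x-y\|^{p-1}.\tag{1.3}$$
For $p>2$, only constant operators satisfy (1.3). Indeed, dividing $[x,y]$ into $n$ equal parts gives $\|Ax-Ay\|\le Ln^{2-p}\|x-y\|^{p-1}$. However, the estimates in [13] use (1.3) only through the following consequence, with a different constant:
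$$\|Ax-Ay\|\le L\|J_px-J_py\|.\tag{1.4}$$
Here $J_p$ is the generalized duality mapping. Condition (1.4) is not degenerate. On $L_p[0,1]$, for instance, it holds for $Ax=a\circ J_px$ whenever $a:\mathbb R\to\mathbb R$ is $L$-Lipschitz. This leads to two questions.

**Question 1.** Does the PCM converge under (1.4), with step sizes prescribed in advance, at the Hilbert space rate?

**Question 2.** What is the best rate that any method can achieve under (1.4)?

The difficulty is that (1.4) is measured in the norm of $E^*$, whereas progress is measured by the Bregman distance. In $L_p$ with $p>2$, comparing the two by Hölder's inequality leads only to the rate $N^{-1/2-1/p}$. Without constraints, an implicit step could be computed by Picard iteration in the variable $J_px$. That argument stops working once a projection onto $C$ is inserted.

We treat the more general condition
$$\|Ax-Ay\|\le L\|\nabla f(x)-\nabla f(y)\|,\tag{1.5}$$
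where $f$ is convex and $\nabla f$ is a homeomorphism onto an open set. We require monotonicity and (1.5) on an open convex set containing $C$. Let $\Theta$ bound the Bregman distance from the starting point to the points of $C$. Our results are as follows.

1. If $f$ is of class $C^2$ with bounded Hessian on $C$, a PCM has gap $O(L\Theta m^{3/2}/N)$, where $m$ is logarithmic in $N$ and in the data (Theorem 1.2). No strong convexity is needed. Apart from $L$, the norm enters only through $m$.
2. For $C$ in a fixed ball of $L_p$, $2\le p<\infty$, the gap under (1.4) is
$$O\Big(\frac{L\Theta}{N}\log\Big(2+\frac N\Theta\Big)\Big).$$
The same holds for $1<p<2$ if $A$ is monotone and satisfies (1.4) on the whole space. For $p\ge2$, a Halpern version converges strongly (Theorem 1.3).
3. For $p>2$ and $\Theta$ below a constant depending on $p$, every deterministic method has worst-case gap at least of order $L\Theta\log(1/\Theta)/N$ (Theorem 1.4). The two bounds differ by at most a factor of order $\log N$. They have the same order when $\Theta\le N^{-a}$ for a fixed $a>0$.

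The main step is Theorem 1.1, which derives a three-point inequality from monotonicity and (1.5). That such inequalities yield convergence rates is known. They are *assumed*, under the name of relative Lipschitzness, by Cohen, Sidford and Tian [6], extending relative smoothness [2]. The version with three Bregman distances, and the halved second step that exploits it, come from Jambulapati and Tian [9], following Sherman [17].

The closest precedent we know for Theorem 1.1 is the theorem of Krein and Lax (see [12]). It states that a bounded linear operator that is *symmetric* for a continuous inner product is bounded for that inner product. Corollary 1.1 is a counterpart for nonlinear *monotone* operators, for which a logarithmic loss is necessary. Our proof uses the standard monotonicity property of Bregman resolvents [3]. Our lower bound combines a new triangular construction with the classical resisting oracle argument [15, 16].

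We now fix notation and record two elementary facts. For a differentiable convex function $f$, the Bregman distance is
$$\Delta_f(x,y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
It is nonnegative and convex in $y$, and it satisfies
$$\Delta_f(x,z)=\Delta_f(x,y)+\Delta_f(y,z)+\langle\nabla f(y)-\nabla f(x),z-y\rangle .\tag{1.6}$$
We put
$$\Sigma(x,y,z)=\Delta_f(x,y)+\Delta_f(y,z)+\Delta_f(x,z).$$
If $f$ is of class $C^2$, we write $|v|_x^2=\langle\nabla^2f(x)v,v\rangle$, so that
$$\Delta_f(x,x+u)=\int_0^1(1-s)\,|u|_{x+su}^2\,ds.\tag{1.7}$$

For $f=\frac1p\|\cdot\|^p$ we have $\nabla f=J_p$, and we write $\Delta_p$ for $\Delta_f$. If $E$ is uniformly convex and uniformly smooth, then $J_p$ is a homeomorphism of $E$ onto $E^*$ (see [5]). On a closed subspace of $L_p$ with $p\ge2$, this $f$ is of class $C^2$, and
$$|v|_x^2=(p-1)\int|x|^{p-2}v^2 .$$

**Lemma 1.1.** *Let $1<p<\infty$ and $\delta(\alpha,\beta)=(|\alpha|+|\beta|)^{p-2}(\alpha-\beta)^2$, with $\delta(0,0)=0$. There is $\kappa_p\ge1$ such that*
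$$\kappa_p^{-1}\int\delta(x,y)\le\Delta_p(x,y)\le\kappa_p\int\delta(x,y)\quad\text{for all }x,y\in L_p .$$

*Proof.* It suffices to treat real numbers. Both $\Delta_p(\alpha,\beta)$ and $\delta(\alpha,\beta)$ are homogeneous of degree $p$. After division by $(\alpha-\beta)^2$, both extend to positive continuous functions on the unit circle. □

**Lemma 1.2.** [19] *Let $a_n\ge0$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

We work under the following conditions.

**Assumption 1.1.**

(C1) *$E$ is a real reflexive Banach space and $\Omega\subset E$ is open and convex. The sets $C\subset K\subset\Omega$ are nonempty, bounded, closed and convex.*

(C2) *$f:\Omega\to\mathbb R$ is convex and Fréchet differentiable, and $\nabla f$ is a homeomorphism of $\Omega$ onto an open subset of $E^*$.*

(C3) *$A:\Omega\to E^*$ is monotone and satisfies (1.5) on $\Omega$, with $L>0$.*

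(C4) *One of the following holds.*

- (a) *$f$ is of class $C^2$ and $\nabla^2f$ is bounded on $K$. We put $\Lambda_m=15m^{3/2}$.*
- (b) *$E$ is a closed subspace of $L_p$, $2\le p<\infty$, and $f=\frac1p\|\cdot\|^p$. We put $\Lambda_m=p2^p\kappa_p\,m$.*
- (c) *$\nabla f(\Omega)=E^*$, the set $\nabla f(K)$ is bounded, and $\Delta_f(x,y)\le\kappa\Delta_f(y,x)$ on $\Omega$ for some $\kappa\ge1$. We put $\Lambda_m=3\kappa^2m$.*

Case (b) is a special case of (a) with a better dependence on $m$. By Lemma 1.1, case (c) covers $f=\frac1p\|\cdot\|^p$ on every closed subspace $\Omega=E$ of $L_p$, $1<p<\infty$. We set
$$G=\begin{cases}(\operatorname{diam}K)^2\,\sup_K\|\nabla^2f\|&\text{in cases (a) and (b)},\\ \operatorname{diam}K\cdot\operatorname{diam}\nabla f(K)&\text{in case (c)}.\end{cases}$$
In the $L_p$ cases, $G\le4pR^p$ whenever $K$ lies in the ball of radius $R$ about the origin.

**Algorithm 1.1.**

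**Initialization.** Choose $x_1\in K$, integers $m_n\ge1$ and numbers $\alpha_n\in[0,1)$. Put $\tau_n=1/(2L\Lambda_{m_n})$.

**Step 1.** Compute the projection
$$w_n=\operatorname*{argmin}_{y\in C}\{\tau_n\langle Ax_n,y\rangle+\Delta_f(x_n,y)\}.$$

**Step 2.** Compute the contraction
$$\begin{cases}d_n=\nabla f(x_n)-\nabla f(w_n)-\tau_n(Ax_n-Aw_n),\\ z_n=\operatorname*{argmin}_{y\in K}\{\tfrac12\langle d_n,y\rangle+\Delta_f(x_n,y)\}.\end{cases}$$

**Step 3.** Compute
$$x_{n+1}=\operatorname*{argmin}_{y\in K}\{\alpha_n\Delta_f(x_1,y)+(1-\alpha_n)\Delta_f(z_n,y)\}.$$
Replace $n$ by $n+1$ and return to Step 1.

The minimizers exist by weak compactness. They are unique because injectivity of $\nabla f$ makes $f$ strictly convex. If $\alpha_n=0$, then $x_{n+1}=z_n$.

The choice $K=C$ is always allowed. If $f=\frac1p\|\cdot\|^p$ and $K$ is a ball about the origin, then $z_n$ is the radial retraction of $J_p^{-1}(J_px_n-\frac12d_n)$ onto $K$, and Step 3 is equally explicit. In that case an iteration needs only one projection onto $C$, as in (1.2).

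We begin the analysis by writing an increment of $A$ as a short sum of increments of $\nabla f$. The sizes of these increments decay geometrically in norm and do not increase in Bregman distance. The auxiliary points occur only in the proof, not in the algorithm.

**Lemma 1.3.** *Assume (C2) and (C3). Let $x,y\in\Omega$ and $\sigma=\|\nabla f(y)-\nabla f(x)\|$. Suppose that $\nabla f(\Omega)$ contains the closed ball of radius $\sigma$ about $\nabla f(x)$. Then there are $y_1,y_2,\ldots\in\Omega$ such that, for all $k,m\ge1$,*
$$\|\nabla f(y_k)-\nabla f(x)\|\le2^{-k}\sigma,\qquad\Delta_f(x,y_k)\le\Delta_f(x,y),\tag{1.8}$$
$$\Big\|Ay-Ax-3L\sum_{k=1}^m\big(\nabla f(y_k)-\nabla f(x)\big)\Big\|\le2^{-m}L\sigma .\tag{1.9}$$

*Proof.* Put $\xi=\nabla f(x)$, $y_0=y$ and $F=A\circ(\nabla f)^{-1}$. By (1.5), $F$ is $L$-Lipschitz. Suppose that $y_{k-1}$ has been constructed. On the closed ball of radius $2^{-k}\sigma$ about $\xi$, consider the map
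$$\eta\mapsto\xi+\frac1{3L}(Ay_{k-1}-F\eta).$$
It is a $\frac13$-contraction. It maps the ball into itself, because
$$\frac1{3L}\|Ay_{k-1}-F\eta\|\le\frac13\big(2^{1-k}\sigma+2^{-k}\sigma\big)=2^{-k}\sigma .$$
Write its fixed point as $\nabla f(y_k)$. Then the first part of (1.8) holds, and
$$Ay_{k-1}-Ay_k=3L\big(\nabla f(y_k)-\xi\big).\tag{1.10}$$

By (1.10) and monotonicity, $\langle\nabla f(y_k)-\xi,\,y_{k-1}-y_k\rangle\ge0$. Hence (1.6) gives $\Delta_f(x,y_{k-1})\ge\Delta_f(x,y_k)$, which proves the second part of (1.8). Summing (1.10) over $k\le m$ and using $\|Ay_m-Ax\|\le2^{-m}L\sigma$ gives (1.9). □

**Lemma 1.4.** *Assume (C2) and (C3), and let $f$ be of class $C^2$. For all $x\in\Omega$, $u,v\in E$ and $m\ge1$,*
$$\limsup_{s\downarrow0}\frac{|\langle A(x+su)-Ax,v\rangle|}{s}\le3Lm\,|u|_x|v|_x+2^{-m}L\,\|\nabla^2f(x)u\|\,\|v\|.\tag{1.11}$$

*Proof.* Since $\nabla f(\Omega)$ is open, Lemma 1.3 applies to $y=x+su$ for all small $s>0$. Here
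$$\sigma=s\|\nabla^2f(x)u\|+o(s),\qquad\Delta_f(x,y)=\tfrac12s^2|u|_x^2+o(s^2).$$
Fix $k\le m$. By (1.8) and the continuity of $(\nabla f)^{-1}$, we have $y_k\to x$ as $s\downarrow0$.

Fix $\lambda\in\mathbb R$. Expanding the inequality $\Delta_f(x,y_k-\lambda sv)\ge0$ by (1.6), we obtain
$$\begin{aligned}\lambda s\,\langle\nabla f(y_k)-\nabla f(x),v\rangle&\le\Delta_f(x,y_k)+\Delta_f(y_k,y_k-\lambda sv)\\&\le\tfrac12s^2|u|_x^2+\tfrac12\lambda^2s^2|v|_x^2+o(s^2).\end{aligned}$$
The second line uses (1.8), (1.7) and the continuity of $\nabla^2f$. Applying this with both signs of $\lambda$ gives
$$\limsup_{s\downarrow0}\frac{|\langle\nabla f(y_k)-\nabla f(x),v\rangle|}s\le\inf_{\lambda>0}\Big(\frac{|u|_x^2}{2\lambda}+\frac{\lambda|v|_x^2}2\Big)=|u|_x|v|_x .$$
Now (1.11) follows from (1.9). □

**Theorem 1.1.** *Under Assumption 1.1, for all $x,y,z\in K$ and all integers $m\ge1$,*
$$\langle Ax-Ay,z-y\rangle\le L\Lambda_m\,\Sigma(x,y,z)+4LG\,2^{-m}.\tag{1.12}$$

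*Proof.* Put $v=z-y$, $\Sigma=\Sigma(x,y,z)$ and $\varepsilon=2^{-m}$.

In cases (a) and (b), consider a segment $[a,a+u]\subset K$. By (1.5), the function $s\mapsto\langle A(a+su),v\rangle$ is $LG$-Lipschitz on $[0,1]$. Together with Lemma 1.4, this shows that for almost every $s$,
$$\Big|\frac d{ds}\langle A(a+su),v\rangle\Big|\le\min\big\{LG,\ 3Lm\,|u|_{a+su}|v|_{a+su}+\varepsilon LG\big\}.\tag{1.13}$$

**Case (a).** The Hessians at different points need not be comparable, so we average over a family of paths. For $s,\lambda\in[0,1]$, put
$$b_\lambda=y+\lambda v,\qquad u_\lambda=b_\lambda-x,\qquad a(s,\lambda)=x+su_\lambda .$$
Let $\lambda\in[\frac13,\frac23]$. Integrating (1.13) from $y$ to $b_\lambda$ and using (1.7), we get
$$\langle Ab_\lambda-Ay,v\rangle\le3Lm\int_0^{2/3}|v|_{y+rv}^2\,dr+\varepsilon LG\le9Lm\,\Delta_f(y,z)+\varepsilon LG.\tag{1.14}$$
Next integrate (1.13) from $x$ to $b_\lambda$, using the bound $LG$ for $s<\varepsilon$ and for $s>1-\varepsilon$. This gives
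$$\langle Ax-Ab_\lambda,v\rangle\le3Lm\int_\varepsilon^{1-\varepsilon}|u_\lambda|_{a(s,\lambda)}\,|v|_{a(s,\lambda)}\,ds+3\varepsilon LG.\tag{1.15}$$

Let $B=\max\{\Delta_f(x,y),\Delta_f(x,z)\}$. By (1.7) and convexity,
$$\int_0^1(1-s)\,|u_\lambda|^2_{a(s,\lambda)}\,ds=\Delta_f(x,b_\lambda)\le B .$$
For fixed $s>0$, the function $g(\lambda)=\Delta_f(x,a(s,\lambda))$ is convex on $[0,1]$ and takes values in $[0,sB]$. Hence $g'(\frac23)-g'(\frac13)\le6sB$. Since $g''(\lambda)=s^2|v|^2_{a(s,\lambda)}$, it follows that
$$3\int_{1/3}^{2/3}|v|^2_{a(s,\lambda)}\,d\lambda\le\frac{18B}s .$$
By the Cauchy–Schwarz inequality, the mean over $\lambda\in[\frac13,\frac23]$ of the integral in (1.15) is at most
$$B^{1/2}\Big(\int_\varepsilon^{1-\varepsilon}\frac{18B}{s(1-s)}\,ds\Big)^{1/2}\le B\sqrt{36\,m\ln2}\le5B\sqrt m .$$
Adding (1.14) and (1.15) and averaging over $\lambda$, we obtain
$$\langle Ax-Ay,v\rangle\le9Lm\,\Delta_f(y,z)+15Lm^{3/2}B+4\varepsilon LG .$$
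This implies (1.12).

**Case (b).** Put $u=y-x$ and $a_s=x+su$. Pointwise, we have
$$|a_s|\le|x|+|y|,\qquad|a_s|\le2\max\{|y|,|u|\},\qquad|u|^{p-2}v^2\le|u|^p+|v|^p .$$
Therefore
$$\begin{aligned}|a_s|^{p-2}(u^2+v^2)&\le\delta(x,y)+2^{p-2}\big(|y|^{p-2}v^2+|u|^p+|v|^p\big)\\&\le2^{p-1}\big(\delta(x,y)+\delta(y,z)\big).\end{aligned}$$
Lemma 1.1 now gives $|u|_{a_s}|v|_{a_s}\le(p-1)2^{p-2}\kappa_p\Sigma$. Integrating (1.13) from $x$ to $y$ proves (1.12).

**Case (c).** Apply Lemma 1.3 with the roles of $x$ and $y$ exchanged. This gives points $y_k$ with $\Delta_f(y,y_k)\le\Delta_f(y,x)$ and
$$\langle Ax-Ay,v\rangle\le3L\sum_{k=1}^m\langle\nabla f(y_k)-\nabla f(y),v\rangle+\varepsilon LG .$$
By (1.6) and $\Delta_f(y_k,z)\ge0$, each term of the sum is at most
$$\Delta_f(y_k,y)+\Delta_f(y,z)\le\kappa^2\Delta_f(x,y)+\Delta_f(y,z)\le\kappa^2\Sigma .$$
This proves (1.12). □

**Lemma 1.5.** *Under Assumption 1.1, put $\Sigma_n=\Sigma(x_n,w_n,z_n)$ in Algorithm 1.1. For every $y\in C$,*
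$$\tau_n\langle Aw_n,w_n-y\rangle\le\langle d_n,w_n-y\rangle,\tag{1.16}$$
$$\frac{\tau_n}2\langle Aw_n,w_n-y\rangle\le\Delta_f(x_n,y)-\Delta_f(z_n,y)-\frac14\Sigma_n+2\tau_nLG\,2^{-m_n}.\tag{1.17}$$

*Proof.* The optimality condition in Step 1 is $\langle\tau_nAw_n-d_n,\,y-w_n\rangle\ge0$, which is (1.16). The optimality condition in Step 2 and (1.6) give
$$\tfrac12\langle d_n,z_n-y\rangle\le\Delta_f(x_n,y)-\Delta_f(z_n,y)-\Delta_f(x_n,z_n).$$
Again by (1.6),
$$\langle d_n,w_n-z_n\rangle=\Delta_f(x_n,z_n)-\Delta_f(x_n,w_n)-\Delta_f(w_n,z_n)+\tau_n\langle Ax_n-Aw_n,z_n-w_n\rangle .$$
Adding half of this identity to the preceding inequality yields
$$\tfrac12\langle d_n,w_n-y\rangle\le\Delta_f(x_n,y)-\Delta_f(z_n,y)-\tfrac12\Sigma_n+\tfrac{\tau_n}2\langle Ax_n-Aw_n,z_n-w_n\rangle .$$
Now apply (1.16), Theorem 1.1 and $\tau_nL\Lambda_{m_n}=\frac12$. □

**Theorem 1.2.** *Let Assumption 1.1 hold, and let $\Theta>0$ satisfy $\Delta_f(x_1,y)\le\Theta$ for all $y\in C$. Run $N$ iterations of Algorithm 1.1 with*
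$$\alpha_n=0,\qquad m_n=m:=\lceil\log_2(2+NG/\Theta)\rceil .$$
*This takes $2N$ evaluations of $A$, and the point $\bar w_N=\frac1N\sum_{n=1}^Nw_n\in C$ satisfies*
$$\operatorname{Gap}(\bar w_N)\le\frac{8L\Theta\Lambda_m}N .$$

*In particular, let $f=\frac1p\|\cdot\|^p$ on a closed subspace $E$ of $L_p$, and let $K$ lie in the ball of radius $R$ about the origin. If $2\le p<\infty$, or if $1<p<2$ and $\Omega=E$, then*
$$\operatorname{Gap}(\bar w_N)\le C_p\,\frac{L\Theta}N\,\log\Big(2+\frac{NR^p}\Theta\Big),\tag{1.18}$$
*where $C_p$ depends only on $p$.*

*Proof.* Let $y\in C$. Monotonicity gives $\langle Ay,w_n-y\rangle\le\langle Aw_n,w_n-y\rangle$. Since $x_{n+1}=z_n$, the inequalities (1.17) telescope. With $\tau=1/(2L\Lambda_m)$, we obtain
$$\langle Ay,\bar w_N-y\rangle\le\frac{2\Theta}{\tau N}+4LG\,2^{-m}\le\frac{4L\Theta(\Lambda_m+1)}N\le\frac{8L\Theta\Lambda_m}N .$$
In the $L_p$ cases, $\Lambda_m$ is a multiple of $m$ depending only on $p$, and $G\le4pR^p$. This gives (1.18). □

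The next theorem gives strong convergence with no line search and no weak continuity assumption. Its additional hypothesis holds for $f=\frac1p\|\cdot\|^p$ on a $p$-uniformly convex space, and in particular in case (b).

**Theorem 1.3.** *Let Assumption 1.1 hold in case (a) or (b). Suppose that $\Delta_f(x,y)\ge\pi_p\|x-y\|^p$ on $K$ for some $\pi_p>0$ and $p\ge2$. Take*
$$\alpha_n=\frac1{n+1},\qquad m_n=\lceil2\log_2(n+1)\rceil .$$
*Then $\{x_n\}$ converges strongly to the minimizer $x^*$ of $\Delta_f(x_1,\cdot)$ over $VI(C,A)$.*

*Proof.* Put $\eta=\nabla f(x_1)-\nabla f(x^*)$ and $a_n=\Delta_f(x_n,x^*)$. By the choice of $x^*$, we have $\langle\eta,z-x^*\rangle\le0$ for all $z\in VI(C,A)$.

**Claim 1.** *We have $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$, where*
$$b_n=\langle\eta,x_{n+1}-x^*\rangle+G\alpha_n-\frac{\Sigma_n+\Delta_f(z_n,x_{n+1})}{8\alpha_n}.$$

The optimality condition in Step 3 gives
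$$\alpha_n\langle\nabla f(x_{n+1})-\nabla f(x_1),x^*-x_{n+1}\rangle+(1-\alpha_n)\langle\nabla f(x_{n+1})-\nabla f(z_n),x^*-x_{n+1}\rangle\ge0 .$$
The first pairing is at most $\langle\eta,x_{n+1}-x^*\rangle-a_{n+1}$. By (1.6), the second equals $\Delta_f(z_n,x^*)-\Delta_f(z_n,x_{n+1})-a_{n+1}$.

Since $\langle Aw_n,w_n-x^*\rangle\ge0$, inequality (1.17) gives
$$\Delta_f(z_n,x^*)\le a_n-\tfrac14\Sigma_n+G\alpha_n^2 .$$
As $1-\alpha_n\ge\frac12$, the claim follows.

**Claim 2.** *We have $\limsup b_n\le0$.*

Suppose that $b_n\ge\epsilon>0$ along a subsequence. Since $K$ is bounded, $\Sigma_n+\Delta_f(z_n,x_{n+1})=O(1/n)$ along it. Hence $\|x_n-w_n\|$ and $\|x_{n+1}-w_n\|$ are $O(n^{-1/p})$. Since $\nabla f$ is Lipschitz on $K$, we also have $\|d_n\|=O(n^{-1/p})$. Thus $\|d_n\|/\tau_n\to0$ along the subsequence.

Pass to a further subsequence with $w_n\rightharpoonup z\in C$. By monotonicity and (1.16), $\langle Ay,z-y\rangle\le0$ for all $y\in C$. So $z\in VI(C,A)$. This gives $\epsilon\le\langle\eta,z-x^*\rangle\le0$, a contradiction.

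Lemma 1.2 now yields $a_n\to0$, and hence $x_n\to x^*$. □

We turn to Question 2. A *deterministic method with $N$ evaluations* knows $E$, $\Omega$, $C$, $x_1$ and $L$. It evaluates $A$ at $N$ adaptively chosen points of $\Omega$ and returns a point $\hat x\in C$. Its other computations are unrestricted.

**Theorem 1.4.** *Let $2<p<\infty$. There are $c,\Theta_0>0$, depending only on $p$, with the following property. For all $N\ge1$, $L>0$ and $0<\Theta\le\Theta_0$, there exist*

- *a finite-dimensional $L_p$ space $E$ and an open convex set $\Omega\subset E$,*
- *a closed convex set $C\subset\Omega$ in the ball of radius $2$ about the origin, and*
- *a point $x_1\in C$ with $\sup_{y\in C}\Delta_p(x_1,y)\le\Theta$,*

*such that for every deterministic method with $N$ evaluations, some affine monotone operator satisfying (1.4) on $\Omega$ gives*
$$\operatorname{Gap}(\hat x)\ge c\,\frac{L\Theta}N\,\log\frac1\Theta .$$

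*Proof.* Let $q$ be the conjugate exponent of $p$, and put
$$\theta=\frac1q-\frac12\in\Big(0,\frac12\Big),\qquad m=\Big\lfloor\frac\theta2\log_2\frac1{16\Theta}\Big\rfloor,\qquad k=N+2 .$$
Choose $\Theta_0$ so small that $m\ge\max\{1,\frac\theta4\log_2\frac1\Theta\}$ whenever $\Theta\le\Theta_0$.

**Step 1: the space and the sets.** Let $S$ consist of $k$ blocks of $2(N+1)$ points each, with the uniform probability measure. Take the disjoint union of $2m$ copies of $S$, and multiply the measure of the $i$-th copy by $\mu_i=2^{-i/\theta}$. The total mass is less than $1$. Let $E$ be the corresponding $L_p$ space, so that $E^*=L_q$.

Describe a function $h$ on this union by its *coordinates* $g_1,\dots,g_{2m}\in\mathbb R^S$, where $g_i$ is $\mu_i^{1/2}$ times the restriction of $h$ to the $i$-th copy. Then
$$\int hh'=\sum_i\langle g_i,g_i'\rangle,\qquad\|h\|_q^q=\sum_i\big(2^{-i}\|g_i\|_q\big)^q .\tag{1.19}$$

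Put $\gamma=(p-1)(5/4)^{p-2}$ and $r=\sqrt{\Theta/(\gamma m)}$. Let $x_1$ be the constant function $1$, and define
$$\Omega=\{1+h:\|h\|_\infty<\tfrac12\},\qquad C=\{1+h:\ g_1=\dots=g_{2m}=\zeta,\ \|\zeta\|_\infty\le r\}.$$
We call $\zeta$ the *parameter* of a point of $C$. On $C$ we have $\|h\|_\infty\le r2^{m/\theta}\le\frac14$. Hence $C$ lies in $\Omega$ and in the ball of radius $2$. By (1.7),
$$\Delta_p(1,1+h)\le\tfrac\gamma2\|h\|_2^2\le\gamma mr^2=\Theta .$$

**Step 2: the operators.** Call $e_j\in\mathbb R^S$ *admissible* if it is supported on the $j$-th block, $\|e_j\|_2=1$ and $\|e_j\|_\infty\le\sqrt{2k}$.

An admissible $e_j$ can be chosen orthogonal to any $N+1$ given functions. Indeed, the functions on the block that take values in $[-1,1]$ and satisfy these orthogonality conditions form a polytope. A vertex of this polytope has at least $N+1$ entries equal to $\pm1$. Its squared $L_2$ norm is therefore at least $1/(2k)$, and normalizing it gives $e_j$.

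Given admissible $e_1,\dots,e_k$, put
$$Us=\sum_{j<k}\langle s,e_j\rangle e_{j+1}.$$
Then $\|U\|_{2\to2}\le1$. The supports are disjoint and $\|e_j\|_p\|e_{j+1}\|_q\le2$, so also $\|U\|_{q\to q}\le2$. Define a linear operator $M$ in coordinates by
$$(Mh)_i=\begin{cases}\frac12g_i+\sum_{j<i}g_j,&i\le m,\\[2pt]\frac12g_i+\sum_{m<j<i}g_j-U\sum_{j\le m}g_j,&i>m.\end{cases}$$
With $s=\sum_{j\le m}g_j$ and $s'=\sum_{j>m}g_j$, we have
$$\langle Mh,h\rangle=\tfrac12\|s\|_2^2+\tfrac12\|s'\|_2^2-\langle Us,s'\rangle\ge0 .$$
Moreover,
$$2^{-i}\|(Mh)_i\|_q\le2\sum_{j\le i}2^{-(i-j)}\cdot2^{-j}\|g_j\|_q .$$
By (1.19) and Young's convolution inequality, $\|M\|_{q\to q}\le4$.

Let $\beta=r/\sqrt{2k}$, and let $b$ have coordinates $(m^2\beta e_1,0,\dots,0)$. The operator $A_0(1+h)=Mh-b$ is monotone. For $x,y\in\Omega$ we have $|J_px-J_py|\ge(p-1)2^{2-p}|x-y|$ pointwise. Hence $A_0$ satisfies (1.4) on $\Omega$ with constant $L_0=2^p/(p-1)$. We take $A=(L/L_0)A_0$.

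If $y,x\in C$ have parameters $\zeta,\zeta'$ respectively, summing over the coordinates gives
$$\langle A_0y,x-y\rangle=m^2\,\langle\zeta-U\zeta-\beta e_1,\ \zeta'-\zeta\rangle .\tag{1.20}$$

**Step 3: the resisting oracle.** Fix an admissible $e_1$. The value $A(1+h)$ depends on $e_2,\dots,e_k$ only through $Us$, where $s=\sum_{j\le m}g_j$. Let $s_t$ be this sum for the $t$-th query.

When that query arrives, choose an admissible $e_{t+1}$ orthogonal to $s_1,\dots,s_t$. Answer using
$$Us_t=\sum_{j\le t}\langle s_t,e_j\rangle e_{j+1}.$$
When the method returns $\hat x$, with parameter $\hat\zeta$, choose an admissible $e_k$ orthogonal to $s_1,\dots,s_N$ and to $\hat\zeta$. Since $e_j\perp s_t$ whenever $j>t$, all the answers agree with the final operator.

Let $y$ have parameter $\zeta=\beta(e_1+\dots+e_{k-1}+\frac12e_k)$. Then $\|\zeta\|_\infty\le r$, so $y\in C$. Also $\zeta-U\zeta-\beta e_1=-\frac\beta2e_k$. By (1.20),
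$$\operatorname{Gap}(\hat x)\ge\frac L{L_0}\cdot\frac{m^2\beta^2}4=\frac{L\,m\,\Theta}{8\gamma L_0(N+2)} .$$
The lower bound on $m$ completes the proof. □

Lemma 1.4 also has content when $f$ is quadratic, because the norm in (1.5) need not be related to $f$.

**Corollary 1.1.** *Let $(H,|\cdot|)$ be a real Hilbert space, and let $\|\cdot\|$ be a norm on $H$ with $|\cdot|\le\|\cdot\|\le\kappa|\cdot|$. Let $A:\Omega\to H$ be monotone on an open convex set $\Omega$, and suppose that $\|Ax-Ay\|\le L\|x-y\|$ there. Then*
$$|Ax-Ay|\le L\,(3\log_2\kappa+4)\,|x-y|\quad\text{for all }x,y\in\Omega .$$
*In particular, a monotone map on $\mathbb R^n$ that is $L$-Lipschitz in an $\ell_r$ norm, $1\le r\le\infty$, is $L(\frac32\log_2n+4)$-Lipschitz in the Euclidean norm.*

*Proof.* We may assume $\kappa>1$. Let $E$ be $H$ with the norm dual to $\|\cdot\|$, so that $E^*=(H,\|\cdot\|)$ and $\|v\|_E\le|v|$. Take $f=\frac12|\cdot|^2$. Integrating (1.11) along $[x,y]$ gives
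$$|\langle Ax-Ay,v\rangle|\le L\,(3m+2^{-m}\kappa)\,|x-y|\,|v| .$$
Choose $m=\lceil\log_2\kappa\rceil$. After rescaling, every $\ell_r$ norm on $\mathbb R^n$ satisfies the hypothesis with $\kappa=\sqrt n$. □

## 2. NUMERICAL ILLUSTRATION

We illustrate the bounds with two examples. All values are derived exactly; no simulations are reported.

**Example 2.1.** Consider a map on $\mathbb R^n$ that is $L$-Lipschitz in the maximum norm. Its Euclidean Lipschitz constant can be as large as $L\sqrt n$, as the map $x\mapsto L(x_1,\dots,x_1)$ shows. If the map is monotone, Corollary 1.1 gives a much smaller bound, which can be used in any Hilbert space method.

| $n$ | General bound | Bound for monotone maps |
|---|---|---|
| $2^{10}$ | $32L$ | $19L$ |
| $2^{20}$ | $1024L$ | $34L$ |
| $2^{30}$ | $32768L$ | $49L$ |

The logarithmic growth is necessary. Split the coordinates into blocks of sizes $4,4^2,\dots,4^m$, so that $n<4^{m+1}$. Let $u_i$ equal $2^{-i}$ on the $i$-th block and $0$ elsewhere. Put
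$$u=\sum_iu_i,\qquad M=\frac12\sum_iu_iu_i^{\mathsf T}+\sum_{j<i}u_iu_j^{\mathsf T}.$$
Then $\langle Mx,x\rangle=\frac12\langle u,x\rangle^2\ge0$, so $M$ is monotone. Its entries are nonnegative and its row sums are less than $\frac32$, so it is $\frac32$-Lipschitz in the maximum norm. Its Euclidean norm is at least
$$\frac{\langle Mu,u\rangle}{|u|^2}=\frac m2>\frac14\log_2n-\frac12 .$$

**Example 2.2.** Let $E=\ell_1^n$ with $n\ge2$, let $\Omega=(0,\infty)^n$, and let $f(x)=\sum_ix_i\ln x_i$. Condition (1.5) becomes
$$\|Ax-Ay\|_\infty\le L\max_i\Big|\ln\frac{x_i}{y_i}\Big| ,$$
which is Lipschitz continuity with respect to the Thompson metric.

Let $C=K$ be a nonempty closed convex set of probability vectors whose entries are all at least $\delta>0$. Then $G\le4/\delta$, and we may take $\Theta=\ln(1/\delta)$. For every monotone $A$ on $\Omega$ satisfying the condition above, Theorem 1.2 gives
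$$\operatorname{Gap}(\bar w_N)=O\Big(\frac{L\,\ln(1/\delta)\,\ln^{3/2}(N/\delta)}N\Big).$$
The ordinary Lipschitz constant of such an operator on $C$, from $\ell_1$ to $\ell_\infty$, can be of order $L/\delta$.

## 3. CONCLUSIONS

For operators that are monotone on an open convex set containing the feasible set, and for the functions $f$ in Assumption 1.1, a Lipschitz bound relative to $\nabla f$ yields a Bregman three-point inequality at logarithmic cost. In $L_p$, $p\ge2$, the projection and contraction method therefore attains the Hilbert space exponent under (1.4), and its Halpern version converges strongly. For $p>2$ this exponent is optimal, and no deterministic method attains the bound $O(L\Theta/N)$ uniformly in $\Theta$ and in the dimension.

Our results do not cover pseudomonotone operators or the split fixed point constraints considered in [13]. Two further questions remain open. The first is whether the factor $\log N$ in (1.18) is needed when $\Theta$ is fixed. The second is whether Theorem 1.1 holds in every $p$-uniformly convex and uniformly smooth space, without condition (C4).
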